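# Minimax denoising of a smooth dynamical system with weak measurement noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbit of an unknown map of $[0,1]^d$ is observed $N$ times with additive noise of known level $\sigma$. We determine the minimax proportion of a weak Gaussian noise that can be eliminated when the map is $K$-Lipschitz, $K>1$, and lies in a large enough Hölder ball of order $1<s\le2$. No hyperbolicity, mixing or stationarity is assumed. With $\eta=\sigma^{s-1}+\sigma^{-1}N^{-s/d}$, the remaining proportion tends to $1$ if $\eta\to\infty$ and is equivalent to $\log K/\log(1/\eta)$ if $\eta\to0$. For $s>2$ the order is still logarithmic, and we obtain the exact constant when $N\le\sigma^{-2d/s}$. The upper bound only requires noise with four moments.

When the map and its invariant measure are known, we show that weak Gaussian noise can be entirely eliminated if and only if the rate-distortion function has a finite slope at zero. For the logistic map of parameter 4 and long samples, the optimal error is of order $\sigma^2/\log(1/\sigma)$ over the worst orbits, and equivalent to an explicit multiple of $\sigma^3$ under the arcsine law.

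**Keywords:** dynamical systems, chaos, noise reduction, minimax constant, thresholding, rate-distortion function.

## 1 Introduction

Garcin and Guégan [8] adapted the wavelet shrinkage of Donoho and Johnstone [5] to a dynamical system disrupted by a weak measurement noise. They assume only that the evolution function and its derivative are Lipschitz, they linearise the impact of the noise, and they compare filters through the proportion of noise eliminated. They work in the phase space, with the recovery of the trajectory as a motivation. This raises a question about all methods at once: under such assumptions, how much of the noise can be removed from the trajectory?

We consider an evolution function $z$ from $Q=[0,1]^d$ to itself, an initial state $x_1\in Q$, and observations
$$x_{t+1}=z(x_t),\qquad u_t=x_t+\sigma\varepsilon_t,\qquad 1\le t\le N. \tag{1}$$
Both $z$ and $x_1$ are unknown. The error of an estimate $\hat x$ of $x=(x_1,\dots,x_N)$ is
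$$r(\hat x;z,x_1)=\frac1N\,\mathbb E\sum_{t=1}^N|\hat x_t-x_t|^2 .$$
The raw observations have error $d\sigma^2$, so $r/(d\sigma^2)$ is the proportion of noise that remains.

Many algorithms address this problem [6, 10, 12]. The rigorous theory mostly concerns consistency [13, 14], and we refer to [18] for a review. To our knowledge, even the order of the minimax error over a smoothness class was unknown.

We obtain this order and the exact constant. Take the setting of [8], where $d=1$, $z$ is $K$-Lipschitz and $z'$ is Lipschitz with a large enough constant. For Gaussian noise, $K>1$, $\sigma\to0$ and $N\ge1/\sigma$, we prove that
$$\inf_{\hat x}\ \sup_{z,x_1}\ r(\hat x;z,x_1)\ \sim\ \sigma^2\,\frac{\log K}{\log(1/\sigma)} . \tag{2}$$
We can make three remarks about this formula.

▷ The linearisation of $z$ at the scale of the noise has an error of order $\sigma^2$. That error needs at least $\log(1/\sigma)/\log K$ steps to grow to size $\sigma$. The trajectory therefore has at most one visible degree of freedom per such period, and some maps reach this bound.

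▷ Knowing $z$ does not improve (2). For shorter samples it matters: if $z$ is unknown and $N\ll\sigma^{-1/2}$, no positive proportion of the noise can be eliminated in the worst case.

▷ More smoothness does not improve the order, which is already attained by orbits of $x\mapsto4x(1-x)$.

Section 2 recalls standard results on noise reduction. Section 3 presents the minimax error, an estimator which attains it, and the Bayes error of an individual system. Section 4 treats the logistic map. The proofs are in the appendices.

## 2 Standard noise reduction

What is known depends on the noise and on the information available about the system.

▷ For **small bounded noise**, the orbits of an expansive homeomorphism can be estimated consistently [13, 14].

▷ For **Gaussian noise**, consistency fails as soon as homoclinic pairs are common, as they are on hyperbolic attractors [13, 14]. These results do not give the size of the residual error.

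▷ A stationary signal of **zero entropy** can be recovered exactly at every noise level [7]. Conditions for exact recovery in general spaces of signals appear in [15].

▷ When **the map is known**, one can correct the observations by solving the linearised evolution equations [6, 10]. Farmer and Sidorowich [6] observed that these equations are ill-conditioned near homoclinic tangencies, and they used a singular value decomposition there. For certain known flows on a fixed time interval, maximum a posteriori smoothing is asymptotically optimal [20].

▷ For a bounded random vector $X$ in Gaussian noise of level $\tau$, let $\mathrm{mmse}(\tau)$ be the Bayes quadratic error. It is linked to **mutual information** by [9]
$$I(X;X+\sigma\varepsilon)=\int_\sigma^\infty \mathrm{mmse}(\tau)\,\tau^{-3}\,d\tau. \tag{3}$$

Our proofs also borrow three ideas from other subjects. Small singular values are counted through a determinant, as in the work of Craig and Simon on the density of states [4]. The lower bounds use small horseshoes near a tangency, which are classical in the entropy theory of smooth maps [19, 22]; related logarithmic bounds on local entropy appear in [3]. The bias of a data-driven choice is controlled by mutual information, as in [21].

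## 3 Main results

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of a state and of a trajectory. For $s>1$, $\|z\|_s$ is the Hölder norm on $Q$. It bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the last ones. We use the following assumptions.

**(A1)** *$z$ maps $Q$ to $Q$ and $\|z\|_s\le K'$, where $s>1$.*

**(A1')** *$z$ is $K$-Lipschitz, where $K>1$.*

**(A2)** *The $\varepsilon_t$ are independent and identically distributed, with zero mean, identity covariance and $m_4=\mathbb E|\varepsilon_1|^4<\infty$.*

**(A2')** *The $\varepsilon_t$ are independent standard Gaussian vectors.*

The quantities $d,s,K,K',m_4$ are fixed. Limits are taken along any sequence $(N,\sigma)$ with $\sigma\to0$. We set
$$\bar s=\min(s,2),\qquad \eta=\sigma^{\bar s-1}+\sigma^{-1}N^{-s/d}.$$
In units of $\sigma$, the first term of $\eta$ is the linearisation error. The second is the freedom left to $z$ at the spacing $N^{-1/d}$ of $N$ well-spread points.

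### 3.1 Minimax estimate

Let $\mathcal Z$ be the set of maps satisfying (A1) and (A1'). The minimax error, and the error of an oracle who knows $z$ but not $x_1$, are
$$r_m=\inf_{\hat x}\sup_{z\in\mathcal Z}\sup_{x_1\in Q}r(\hat x;z,x_1),\qquad r_o=\sup_{z\in\mathcal Z}\inf_{\hat x}\sup_{x_1\in Q}r(\hat x;z,x_1).$$

**Theorem 1.** *Assume (A2'). There is a constant $K_0=K_0(d,s,K)$ such that the following holds for every $K'\ge K_0$.*

*(i) If $\eta\to\infty$, then $r_m\sim d\sigma^2$.*

*(ii) If $\eta\to0$, and if $s\le2$ or $N\le\sigma^{-2d/s}$, then*
$$r_m\sim d\sigma^2\,\frac{\log K}{\log(1/\eta)}. \tag{4}$$

*(iii) If $s>2$ and $N>\sigma^{-2d/s}$, the ratio of $r_m$ to the right side of (4) lies between $c_0-o(1)$ and $1+o(1)$, where $c_0>0$ is an absolute constant.*

*(iv) If $s\le2$ and $N\ge\sigma^{-d}$, then $r_o\sim r_m$.*

For $s\le2$ there are thus two critical sample sizes. Noise reduction begins at $N\asymp\sigma^{-d/s}$. Beyond $N\asymp\sigma^{-d}$, neither more data nor the knowledge of $z$ improves the worst case at first order. The condition $K'\ge K_0$ ensures that $\mathcal Z$ contains maps which both stretch by $K$ and fold. It is only used for the lower bounds.

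### 3.2 Threshold estimator

We now describe an estimator for the case $\eta\to0$. Let
$$L=\log(1/\eta),\qquad\delta=\sigma L^5,\qquad\rho=(L^5/N)^{s/d}.$$

▷ **Candidate maps.** By the entropy bound of Kolmogorov and Tikhomirov [11], the maps satisfying (A1) have a subset $\mathcal G$ which is $\rho$-dense in uniform norm, with $\log|\mathcal G|\le C\rho^{-d/s}=CN/L^5$.

▷ **Linearisation points.** Draw $\zeta$ uniformly in $[0,\delta)^d$, independently of the data. Let $n_t=\lfloor(u_t-\zeta)/\delta\rfloor\in\mathbb Z^d$, and let $c_t$ be the point of $Q$ closest to $\zeta+\delta n_t$.

▷ **Adapted basis.** For $g\in\mathcal G$, choose any solution $v^g$ of
$$v_{t+1}=g(c_t)+Dg(c_t)(v_t-c_t),$$
and define $(\mathcal D_gv)_t=v_{t+1}-Dg(c_t)v_t$ for $1\le t<N$. For $d\le k\le dN$, let $V(g,k)\subset\mathbb R^{dN}$ be the affine space through $v^g$ directed by eigenvectors for the $k$ smallest eigenvalues of $\mathcal D_g^\top\mathcal D_g$.

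▷ **Selection.** Let $P_V$ be the orthogonal projection on $V$. Among the spaces $V(g,k)$, let $\hat V$ minimise Mallows' criterion [16]
$$\mathcal S(V)=\|u-P_Vu\|^2+2\sigma^2\dim V .$$
The estimate is $\hat x=P_{\hat V}u$.

Ties are broken by any measurable rule. The estimator applies a hard threshold to the singular values of the linearised dynamics, and the data select both the map and the threshold. It does not use $K$.

For a matrix $A$ with singular values $a_1,\dots,a_d$, let $\ell(A)=\sum_i\log\max(1,a_i)$. The mean volume expansion along the orbit is
$$\Lambda(z,x_1)=\frac1N\sum_{t=1}^{N-1}\ell(Dz(x_t)).$$

**Theorem 2.** *Assume (A2) and $\eta\to0$. Uniformly over the maps satisfying (A1) and over $x_1\in Q$,*
$$r(\hat x;z,x_1)\le\sigma^2\,\frac{\Lambda(z,x_1)+o(1)}{\log(1/\eta)} .$$

Under (A1') we have $\Lambda\le d\log K$, so this estimator attains (4). The bound is smaller for an orbit with few expanding directions. Under the conditions of Theorem 1(ii), it also shows that Gaussian noise is asymptotically least favourable among the noises satisfying (A2).

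### 3.3 Bayes' estimate

Suppose now that $z$ is known and that the trajectory is stationary, with a known invariant law $\mu$. We extend it to $t\in\mathbb Z$. By martingale convergence, the Bayes error for $N$ observations tends to
$$r_b(\sigma)=\mathbb E\,\big|x_0-\mathbb E[x_0\mid (u_t)_{t\in\mathbb Z}]\big|^2 .$$
Under (A2') this function is non-decreasing, since one can add noise to the data.

Let $h$ be the Kolmogorov–Sinai entropy of $\mu$, which is finite under (A1). The rate-distortion function is
$$R(D)=\inf\Big\{\tfrac1N I(x_1,\dots,x_N;Y):\ N\ge1,\ \mathbb E\|(x_1,\dots,x_N)-Y\|^2\le ND\Big\}.$$
It increases to $h$ as $D\downarrow0$. Its slope at zero, in absolute value, and its Legendre transform are
$$\kappa=\sup_{D>0}\frac{h-R(D)}D\in[0,\infty],\qquad \Psi(\beta)=\sup_{D>0}\{h-R(D)-\beta D\}.$$

**Theorem 3.** *Assume (A1) and (A2').*

*(i) We have $\int_0^\infty r_b(\tau)\tau^{-3}d\tau=h$ and, for every $\sigma>0$,*
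$$\Psi\Big(\frac1{2\sigma^2}\Big)\le\int_0^\sigma r_b(\tau)\,\tau^{-3}\,d\tau\le\Psi\Big(\frac1{8\sigma^2}\Big).$$

*(ii) We have $r_b(\sigma)=0$ if $\sigma^2<1/(8\kappa)$, and $r_b(\sigma)>0$ if $\sigma^2>1/(2\kappa)$. In particular, weak Gaussian noise can be entirely eliminated if and only if $\kappa<\infty$.*

The noiseless system thus determines the critical noise level within a factor 2. When $h=0$ we get $\kappa=0$, which recovers the conclusion of [7] in this setting.

Assertion (i) also gives $\liminf_{\sigma\to0}r_b(\sigma)\log(1/\sigma)/\sigma^2=0$, because $1/(\tau\log(1/\tau))$ is not integrable at $0$. No single invariant measure is therefore least favourable at all weak noise levels.

## 4 Example

We consider the example of [8], the logistic map $z(x)=4x(1-x)$, and we suppose it known. Let
$$\mathcal H(v)=\mathbb E\log\big(1+e^{-2v^2-2vZ}\big),\qquad Z\sim\mathcal N(0,1).$$
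This is the conditional entropy of a fair sign $\omega$ given $v\omega+Z$. Define a random backward orbit of the critical point by $y_0=1/2$ and $y_{j+1}=(1\pm\sqrt{1-y_j})/2$, with independent fair signs. Let
$$S=\sum_{j\ge0}4^{1-j}\,y_j(1-y_j).$$

**Theorem 4.** *Assume (A2').*

*(i) There are constants $c,C>0$ such that, for $\sigma$ small enough and $N\ge1/\sigma$,*
$$\frac{c\,\sigma^2}{\log(1/\sigma)}\le\inf_{\hat x}\sup_{x_1}r(\hat x;z,x_1)\le\frac{C\sigma^2}{\log(1/\sigma)} .$$

*(ii) If $\mu$ is the arcsine law, then, as $\sigma\to0$,*
$$r_b(\sigma)\sim C_\star\sigma^3,\qquad C_\star=\frac2\pi\,\mathbb E[S^{-1/2}]\int_{\mathbb R}\mathcal H(v)\,dv .$$

In both cases the error comes from passages within about $\sigma$ of the critical point. The future cannot tell on which side the orbit passed, and the past carries only a bounded amount of information about it. A typical orbit makes such passages with a frequency of order $\sigma$. The worst orbits make them with a frequency of order $1/\log(1/\sigma)$.

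Numerically, $C_\star$ is close to $0.9$. At the level $\sigma=5\%$ used in [8], the leading term corresponds to about $95\%$ of the noise eliminated. The percentages of [8] concern the wavelet coefficients of $z$ in a short sample, so they are not directly comparable.

## 5 Conclusion

We have determined how much weak Gaussian noise can be removed from an orbit under smoothness assumptions alone.

▷ For a large enough Hölder ball of order $s\le2$ and $\eta\to0$, the remaining proportion is equivalent to $\log K/\log(1/\eta)$ in the worst case. Linearisation followed by thresholding attains it, when the basis is adapted to the dynamics along the whole trajectory.

▷ For a known stationary system, the rate-distortion function controls the Bayes error and decides whether it vanishes at weak noise.

We have not determined the exact constant for $s>2$ and $N>\sigma^{-2d/s}$. Assumption (A2) excludes Cauchy noise. Finally, our estimator searches a very large set $\mathcal G$, and we make no claim of computational efficiency.

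## References

[1] Bickel, P. (1981), *Minimax estimation of the mean of a normal distribution when the parameter space is restricted*, Annals of Statistics, 9, 6: 1301-1309

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration inequalities*, Oxford University Press

[3] Burguet, D., Liao, G. and Yang, J. (2015), *Asymptotic h-expansiveness rate of $C^\infty$ maps*, Proceedings of the London Mathematical Society, 111, 2: 381-419

[4] Craig, W. and Simon, B. (1983), *Log Hölder continuity of the integrated density of states for stochastic Jacobi matrices*, Communications in Mathematical Physics, 90: 207-218

[5] Donoho, D. and Johnstone, I. (1994), *Ideal spatial adaptation by wavelet shrinkage*, Biometrika, 81: 425-455

[6] Farmer, J. and Sidorowich, J. (1991), *Optimal shadowing and noise reduction*, Physica D, 47, 3: 373-392

[7] Furstenberg, H. (1967), *Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation*, Mathematical Systems Theory, 1: 1-49

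[8] Garcin, M. and Guégan, D. (2015), *Optimal wavelet shrinkage of a noisy dynamical system with non-linear noise impact*, CES Working Papers, 2015.85

[9] Guo, D., Shamai, S. and Verdú, S. (2005), *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Transactions on Information Theory, 51, 4: 1261-1282

[10] Hammel, S. (1990), *A noise reduction method for chaotic systems*, Physics Letters A, 148, 8: 421-428

[11] Kolmogorov, A. and Tikhomirov, V. (1961), *ε-entropy and ε-capacity of sets in functional spaces*, American Mathematical Society Translations, Series 2, 17: 277-364

[12] Kostelich, E. and Yorke, J. (1990), *Noise reduction: finding the simplest dynamical system consistent with the data*, Physica D, 41, 2: 183-196

[13] Lalley, S. (1999), *Beneath the noise, chaos*, Annals of Statistics, 27, 2: 461-479

[14] Lalley, S. and Nobel, A. (2006), *Denoising deterministic time series*, arXiv:nlin/0604052

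[15] Lev, N., Peled, R. and Peres, Y. (2015), *Separating signal from noise*, Proceedings of the London Mathematical Society, 110, 4: 883-931

[16] Mallows, C. (1973), *Some comments on $C_p$*, Technometrics, 15, 4: 661-675

[17] Marton, K. (1986), *A simple proof of the blowing-up lemma*, IEEE Transactions on Information Theory, 32, 3: 445-446

[18] McGoff, K., Mukherjee, S. and Pillai, N. (2015), *Statistical inference for dynamical systems: a review*, Statistics Surveys, 9: 209-252

[19] Misiurewicz, M. (1973), *Diffeomorphism without any measure with maximal entropy*, Bulletin de l'Académie Polonaise des Sciences, 21: 903-910

[20] Paulin, D., Jasra, A., Crisan, D. and Beskos, A. (2017), *Optimization based methods for partially observed chaotic systems*, arXiv:1702.02484

[21] Russo, D. and Zou, J. (2016), *Controlling bias in adaptive data analysis using information theory*, Proceedings of AISTATS: 1232-1240

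[22] Yomdin, Y. (1987), *Volume growth and entropy*, Israel Journal of Mathematics, 57, 3: 285-300

## A Lemmas

Lemmas 1 and 2 serve the upper bound, Lemmas 3 and 4 the lower bounds, and Lemma 5 the Bayes error. The positive constants $c$ and $C$ may change from line to line.

**Lemma 1.** *Assume (A2) and let $x$ be deterministic. Let $M$ be a random element with $I(M;\varepsilon)\le\iota N$. Let $\hat V$ and $V^\star$ be affine spaces determined by $M$, with $\mathcal S(\hat V)\le\mathcal S(V^\star)$. Set*
$$\mathcal R(V)=\mathbb E[\operatorname{dist}(x,V)^2+\sigma^2\dim V],\qquad \Delta^2=4\sqrt{m_4}\,\iota^{1/4}N\sigma^2 .$$
*Then $(\mathbb E\|P_{\hat V}u-x\|^2)^{1/2}\le\mathcal R(V^\star)^{1/2}+7\Delta$.*

*Proof.* Marton's inequality ([17], [2, Chapter 8]) states that a law $P'$ and a product law $P$ with $N$ factors can be coupled so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(P'\|P)}$. Apply it to the law of $\varepsilon$ given $M$ and use Jensen's inequality. We get a copy $\varepsilon'$ of $\varepsilon$, independent of $M$, such that $\sum_t\mathbb P(\varepsilon_t\ne\varepsilon_t')\le N\sqrt\iota$. By the Cauchy-Schwarz inequality,
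$$\sigma^2\,\mathbb E\|\varepsilon-\varepsilon'\|^2\le\sigma^2(N\sqrt\iota)^{1/2}(16Nm_4)^{1/2}=\Delta^2 .$$

We may suppose $\mathcal R(V^\star)<\infty$. Then $\mathcal R(\hat V)<\infty$, because $\operatorname{dist}(x,\hat V)\le\sigma\|\varepsilon\|+\mathcal S(V^\star)^{1/2}$. Let $V$ be either space, let $\Pi$ be the linear part of $P_V$, and let $b=x-P_Vx$. Then
$$\mathcal S(V)-\sigma^2\|\varepsilon\|^2=\|b\|^2+2\sigma\langle b,\varepsilon\rangle-\sigma^2\|\Pi\varepsilon\|^2+2\sigma^2\dim V .$$
With $\varepsilon'$ in place of $\varepsilon$, the right side has mean $\mathcal R(V)$. This replacement changes the mean by at most $4\Delta\mathcal R(V)^{1/2}+\Delta^2$. Therefore
$$\mathcal R(\hat V)-4\Delta\mathcal R(\hat V)^{1/2}\le\mathcal R(V^\star)+4\Delta\mathcal R(V^\star)^{1/2}+2\Delta^2,$$
which gives $\mathcal R(\hat V)^{1/2}\le\mathcal R(V^\star)^{1/2}+6\Delta$. To conclude, note that $\mathbb E\|P_{\hat V}(x+\sigma\varepsilon')-x\|^2=\mathcal R(\hat V)$ and that $P_{\hat V}$ is 1-Lipschitz. □

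**Lemma 2.** *Let $(\mathcal Dv)_t=v_{t+1}-A_tv_t$ for $1\le t<N$, where the matrices $A_t$ have norm at most $B$. Let $k(\lambda)$ be the number of eigenvalues of $\mathcal D^\top\mathcal D$ in $[0,\lambda^2]$. For every $\nu>0$ there are $\theta,C>0$, depending only on $\nu,B,d$, such that*
$$(k(\lambda)-d)\log(\theta/\lambda)\le\sum_t\ell(A_t)+\nu N+C\qquad\text{for }0<\lambda<\theta .$$

*Proof.* Write $\mathcal D=[\mathcal D_0\ \mathcal D_1]$, where $\mathcal D_0$ acts on $v_1$. The matrix $\mathcal D_1$ is triangular with unit diagonal. The blocks of $-\mathcal D_1^{-1}\mathcal D_0$ are $J_t=A_{t-1}\cdots A_1$ for $2\le t\le N$. With $J_1=I$, Sylvester's determinant identity gives
$$\det(\mathcal D\mathcal D^\top)=\det\sum_{t=1}^NJ_t^\top J_t\ge1. \tag{5}$$

By the Cauchy-Binet formula, the second determinant is a sum of at most $(dN)^d$ terms of the form $|J_{t_1}^\top e_{i_1}\wedge\dots\wedge J_{t_d}^\top e_{i_d}|^2$. Such an exterior product is built backwards in time, by alternately inserting unit vectors and applying $A_t^\top$ to all the factors. The first operation does not increase the norm. The second multiplies it by at most $\exp\ell(A_t)$. Hence
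$$\det(\mathcal D\mathcal D^\top)\le(dN)^d\exp\Big(2\sum_t\ell(A_t)\Big). \tag{6}$$

Split the times into at most $N/m+1$ intervals of length at most $m$. The corresponding diagonal blocks of $\mathcal D\mathcal D^\top$ come from operators of the same form, so they satisfy (5) and (6) with $N\le m+1$. Their norm is at most $(1+B)^2$, so by (5) their eigenvalues are at least $(1+B)^{-2dm}$. For $\theta$ small enough, adding $\theta^2I$ to a block therefore at most doubles its determinant.

The determinant of a positive definite matrix is at most the product of those of its diagonal blocks. Thus
$$\log\det(\theta^2I+\mathcal D\mathcal D^\top)\le2\sum_t\ell(A_t)+\Big(\frac Nm+1\Big)\log\big(2(d(m+1))^d\big).$$
On the other hand, $k(\lambda)-d$ of the eigenvalues $\mu_i$ of $\mathcal D\mathcal D^\top$ are at most $\lambda^2$. By (5),
$$\det(\theta^2I+\mathcal D\mathcal D^\top)\ge\prod_i(1+\theta^2/\mu_i)\ge(\theta/\lambda)^{2(k(\lambda)-d)}.$$
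We conclude by taking $m$ large. □

The next lemma builds a smooth map along a prescribed, well-spread orbit.

**Lemma 3.** *Let $Q'\subset Q$ be a cube. There are a constant $C$ and a compact set $E$ in the interior of $Q'$ such that, for every integer $b\ge2$, one can find points $p_0,\dots,p_{b^d}$ with the following property. If $|y_j-p_j|\le a\le1/(Cb)$ for all $j$, then the $y_j$ lie in $E$, and there is a smooth map $F$, equal to the identity outside $E$, with*
$$F(y_j)=y_{j+1}\quad(j<b^d),\qquad\|F-\mathrm{id}\|_s\le C(b^{-1}+ab^s).$$

*Proof.* Fix a smooth embedding $\Theta$ of $(\mathbb R/\mathbb Z)^{d-1}\times[-2,3]$ in the interior of $Q'$, and let $E$ be its image. Set $\alpha=(b^{-1},\dots,b^{-d})$ and $p_j=\Theta(j\alpha)$.

For $1\le k\le b^d$, let $i$ be the least index with $k\le b^i/2$, or $i=d$ if there is none. The $i$-th coordinate of $k\alpha$ is at distance at least $1/(2b)$ from zero. The points $p_j$ are therefore $c/b$-separated.

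Transport the translation by $\alpha$ through $\Theta$, and join it to the identity by a fixed cutoff equal to one on $\Theta((\mathbb R/\mathbb Z)^{d-1}\times[0,1])$. The resulting map $F_0$ satisfies $F_0(p_j)=p_{j+1}$ and $\|F_0-\mathrm{id}\|_s\le C/b$. In particular $|y_{j+1}-F_0(y_j)|\le Ca$. We correct these discrepancies by disjoint bumps centred at the $y_j$, with radius of order $1/b$. Their sum has norm at most $Cab^s$. □

The following lemma realises any map of norm $cK^T$ as the $T$-th iterate of an element of $\mathcal Z$.

**Lemma 4.** *There are constants $K_0,c,C$, a cube $Q'\subset Q$ and an infinite arithmetic progression $\mathcal T$, depending only on $d,s,K$, with the following property. For each $T\in\mathcal T$ there are vectors $q_t$ and scalars $w_t$, with*
$$q_T=0,\qquad w_T=1,\qquad W^2:=\sum_{t=1}^Tw_t^2\le C,$$
*such that, if $K'\ge K_0$ and $\|F\|_s\le cK^T$, some $z\in\mathcal Z$ satisfies*
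$$z^t(y)=q_t+w_tF(y),\quad1\le t\le T,\qquad\text{whenever }y,F(y)\in Q'. \tag{7}$$

*Proof.* We first construct a bounded smooth $K$-Lipschitz map $f$ of $\mathbb R$ with two properties:

(a) $f$ equals a constant $q$ on an open interval $I^+$ which contains a non-degenerate closed interval $I$;

(b) for $T$ in an infinite arithmetic progression, there is an interval $I_T\subset[q-CK^{-T},q+CK^{-T}]$ on which $f,\dots,f^{T-1}$ are affine, with $f^{T-1}(I_T)=I$.

These properties survive an affine conjugation. We may thus always arrange that $I^+$, the $I_T$ and the closure of $f(\mathbb R)$ lie in $(0,1)$.

If $K>2$, take $f(x)=Kx$ near $[0,1]$ and $f=0$ near $K$. The two pieces can be joined because $K/(K-1)<K$. Take for $I$ a small interval around $K$, and $I_T=K^{1-T}I$.

Next, suppose that $f$ has been constructed and normalised for the constant $K^2$. Set $g(x)=A+Kx$ near $[0,1]$ and $g(x)=f((x-A)/K)$ near $[A,A+K]$. The mean slope needed between the two pieces tends to $-1$ as $A\to\infty$. For large $A$, the map $g$ therefore has a bounded smooth $K$-Lipschitz extension. Since $g^2=f$ on $[0,1]$, it satisfies (a) and (b), with the interval $A+KI$ and the times $2T$. Repeating this step covers every $K>1$.

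For $1\le t\le T$, the map $f^{t-1}\circ(f^{T-1}|_{I_T})^{-1}$ is affine on $I$. Applied to each coordinate on $Q'=I^d$, it has the form $y\mapsto q_t+w_ty$. With $\mathbf q=(q,\dots,q)$, property (b) gives $|q_1-\mathbf q|+|w_1|\le CK^{-T}$. Hence $0<|w_t|\le CK^{t-T}$, and $W$ is bounded.

Let $\mathbf f$ apply $f$ to each coordinate. Let $\chi$ be a cutoff equal to one on $Q'$ and supported in $(I^+)^d$. Define
$$z=\mathbf f+\chi\cdot(q_1+w_1F-\mathbf q),\qquad K_0=\|\mathbf f\|_s+1.$$
The second term of $z$ is supported where $\mathbf f$ is constant, and its norm is at most $C(c+K^{-T})$. So $z\in\mathcal Z$ if $c$ is small and the first terms of the progression are discarded.

For $t<T$, the interval $f^{t-1}(I_T)$ avoids $I^+$, because $f$ has non-zero slope on it. The intermediate steps are thus those of $\mathbf f$, and (7) follows. □

**Lemma 5.** *Let $X$ be a bounded random vector and $U=X+\sigma\varepsilon$, with $\varepsilon$ standard Gaussian and independent of $X$. Let $\Phi_X(\beta)=\inf_Y\{I(X;Y)+\beta\,\mathbb E\|X-Y\|^2\}$. Then*
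$$\Phi_X\Big(\frac1{8\sigma^2}\Big)\le I(X;U)\le\Phi_X\Big(\frac1{2\sigma^2}\Big).$$

*Proof.* The right inequality is classical. Taking $(X,Y)$ independent of $\varepsilon$,
$$I(X;U)\le I(X;Y)+I(X;U\mid Y)\le I(X;Y)+\frac{\mathbb E\|X-Y\|^2}{2\sigma^2}.$$

For the left one, we use the usual device of a posterior replica. Let $X$ and $Y$ be independent and identically distributed given $U$, and let $D=\mathbb E\|X-Y\|^2$. Then
$$I(X;U)=I(Y;X,U)=I(X;Y)+I(Y;\varepsilon\mid X)=I(X;Y)+I(X,Y;\varepsilon).$$
The equality $\mathbb E\|U-Y\|^2=\mathbb E\|U-X\|^2$ gives $2\sigma\,\mathbb E\langle\varepsilon,Y-X\rangle=D$. With $w=(Y-X)/(2\sigma)$, the variational formula for relative entropy yields
$$I(X,Y;\varepsilon)\ge\mathbb E\big[\langle w,\varepsilon\rangle-\tfrac12\|w\|^2\big]=\frac D{8\sigma^2}.\qquad\square$$

## B Proof of Theorem 1

*Proof.* The upper bound in (i) is given by $\hat x=u$. The other upper bounds follow from Theorem 2, proved independently in Appendix C, and from $r_o\le r_m$. The lower bounds are Bayes errors for suitable priors.

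Fix $\nu>0$. For a normal mean of unit variance restricted to a bounded interval, the least favourable prior has finite support, and its Bayes error tends to one as the interval grows [1]. Choose such a prior with Bayes error at least $1-\nu$. Let $\xi_0,\xi_1,\dots$ be independent vectors whose $d$ coordinates are independent and follow this prior.

**The case $\eta\to\infty$.** Apply Lemma 3 with $Q'=Q$, $b=\max(b_0,\lceil N^{1/d}\rceil)$ and $y_j=p_j+\sigma\xi_j$. Here $\sigma b^s\to0$. If the constant $b_0$ is large, $F$ is close to the identity and belongs to $\mathcal Z$, provided $K_0\ge\|\mathrm{id}\|_s+1$, which we may assume. The orbit $x_t=y_t$ has independent states, and its Bayes error is at least $(1-\nu)d\sigma^2$. This proves (i).

**Reduction when $\eta\to0$.** We shall construct maps $F$ with $\|F\|_s\le C_1/\eta$, where $C_1$ does not depend on $T,N,\sigma$. Let $T$ be the first element of $\mathcal T$ such that $cK^T\ge C_1/\eta$, and let $n=\lceil N/T\rceil$. Since $N\ge\eta^{-d/s}$, we have
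$$T\sim\frac{\log(1/\eta)}{\log K},\qquad n\to\infty .$$

Let $y_0,\dots,y_n$ be a random orbit of $F$ in $Q'$. Take $z$ from Lemma 4 and $x_1=z(y_0)$. We give the statistician all the observations up to time $nT$, and we count the error only on the first $n-1$ blocks of length $T$.

By (7), the $j$-th block of states is the image of $Wy_j$ by a known affine isometry. By sufficiency, the problem reduces to estimating the vectors $Wy_j/\sigma$, $1\le j\le n$, observed in standard Gaussian noise. If each of them has Bayes error at least $\beta d$, then
$$r_m\ge\beta d\sigma^2\,\frac{n-1}N=(\beta+o(1))\,d\sigma^2\frac{\log K}{\log(1/\eta)}. \tag{8}$$
If $F$ is not random, the same bound holds for $r_o$. Passing to subsequences, we may treat the following three cases separately.

**Short samples: $N^{-s/d}\ge\sigma^{\bar s}$.** Apply Lemma 3 with $b=\lceil n^{1/d}\rceil$ and $y_j=p_j+\sigma\xi_j/W$. This is allowed because $\sigma N^{1/d}\le1$, so that $\sigma b\le CT^{-1/d}\to0$. We get
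$$\|F\|_s\le C(1+\sigma N^{s/d})\le C_1/\eta .$$
The $y_j$ are independent, and (8) holds with $\beta=1-\nu$.

**Long samples: $N^{-s/d}\le\sigma^{\bar s}$ and $s\le2$.** Now $\eta\le2\sigma^{\bar s-1}$. Let $y_*$ be the centre of $Q'$. For a real function $G$, applied to each coordinate, set
$$F(y)=y_*+\frac\sigma W\,G\Big(\frac W\sigma(y-y_*)\Big). \tag{9}$$
For small $\sigma$, a bounded orbit $(v_j)$ of $G$ gives the orbit $y_j=y_*+\sigma v_j/W$ of $F$ in $Q'$.

Let the prior be supported in $[-A,A]$. For small $\gamma>0$, there is a smooth compactly supported $G$ such that
$$G\big(\sqrt{1-\gamma^2}\,a+\gamma v\big)=v$$
for every atom $a$ and every $|v|\le2A$, because the intervals concerned are disjoint. Then $\|F\|_s\le C\sigma^{1-s}\le C_1/\eta$, and
$$v_j=\sqrt{1-\gamma^2}\sum_{i\ge0}\gamma^i\xi_{j+i}$$
is an orbit of $G$.

Reveal all the $\xi_i$ with $i\ne j$. The vector $\xi_j$ appears in $v_1,\dots,v_j$ with coefficients whose squares sum to at most one. Its Bayes error is thus at least $(1-\nu)d$, and (8) holds with $\beta=(1-\gamma^2)(1-\nu)$. Letting $\gamma$ and $\nu$ tend to zero completes the proof of (ii). Since $F$ is not random, we also get (iv).

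**Long samples and $s>2$.** Use (9) with $G(v)=v^2-6$. Then $F$ is quadratic and $\|F\|_s\le C/\sigma\le C_1/\eta$. The branches $v\mapsto\pm\sqrt{v+6}$ contract $[-3,3]$ into itself with ratio less than $1/3$. Independent fair signs thus define, in each coordinate, an orbit $v_j=\pm\sqrt{v_{j+1}+6}$.

Reveal all signs but one. The two remaining orbits differ by at least $2\sqrt3$ in the coordinate concerned, and their total Euclidean distance is at most $7$. The Bayes error of that coordinate is therefore at least an absolute constant $c_0>0$. Inequality (8) with $\beta=c_0$ gives (iii). □

## C Proof of Theorem 2

*Proof.* We have $N\ge e^{Ld/s}$ and $L\le\log(1/\sigma)$, so $\rho$ and $\delta$ tend to zero. All the estimates below are uniform in $z$ and $x_1$.

We first bound the information used by the selection. Let $M$ consist of $\zeta$, of $n_1,\dots,n_N$ and of the selected pair $(g,k)$. Averaging over $\zeta$ shows that each coordinate of $n_t-\lfloor(x_t-\zeta)/\delta\rfloor$ has mean absolute value at most $\sigma/\delta=L^{-5}$. An integer variable with mean absolute value at most $p\le1/2$ has entropy at most $Cp\log(1/p)$. As $\zeta$ is independent of $\varepsilon$,
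$$I(M;\varepsilon)\le H(M\mid\zeta)\le CNL^{-5}\log L+\log|\mathcal G|+\log(dN)=o(NL^{-4}).$$
In Lemma 1 we thus have $\Delta^2=o(N\sigma^2/L)$.

We now choose a comparison space. Let $g\in\mathcal G$ satisfy $\|g-z\|_\infty\le\rho$. We have
$$(\mathcal D_g(x-v^g))_t=z(x_t)-g(c_t)-Dg(c_t)(x_t-c_t),$$
whose norm is at most $\rho+C|x_t-c_t|^{\bar s}$. Moreover $|x_t-c_t|\le\sqrt d\,\delta+\sigma|\varepsilon_t|$ and $2\bar s\le4$. With $a=5\max(2,s/d)$, assumption (A2) gives
$$\mathbb E\|\mathcal D_g(x-v^g)\|^2\le CN(\rho+\delta^{\bar s})^2\le CN\sigma^2\eta^2L^{2a}.$$

Take the threshold $\lambda=\eta L^{a+1}$ and $V^\star=V(g,k(\lambda))$, where $k(\lambda)$ refers to $\mathcal D_g$. This space is determined by $M$. The discarded eigenvalues exceed $\lambda^2$, so
$$\mathbb E\operatorname{dist}(x,V^\star)^2\le\lambda^{-2}\,\mathbb E\|\mathcal D_g(x-v^g)\|^2\le CN\sigma^2/L^2 . \tag{10}$$

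The derivatives of the maps satisfying (A1) are equicontinuous, so $\rho\to0$ implies $\|Dg-Dz\|_\infty\to0$. Also, $\mathbb E|c_t-x_t|\to0$ and $\ell$ is Lipschitz. Hence
$$\mathbb E\sum_t\ell(Dg(c_t))\le N(\Lambda+o(1)).$$
For fixed $\theta$ we have $\log(\theta/\lambda)\sim L$, and $L=o(N)$. Lemma 2, with $\nu$ arbitrarily small, yields
$$\mathbb E\dim V^\star\le N(\Lambda+o(1))/L. \tag{11}$$

By (10) and (11), $\mathcal R(V^\star)\le N\sigma^2(\Lambda+o(1))/L$. Since $\Lambda$ is bounded under (A1), Lemma 1 concludes the proof. □

## D Proof of Theorem 3

*Proof.* (i) We first recall why $R(0^+)=h$. Rounding each state to a fine finite partition shows that $R(D)\le h$. Conversely, fix a finite partition $\mathcal P$ with $\mu$-null boundaries. If $Y$ has distortion at most $D$, it determines the cell of $x_t$ except on an expected fraction of times which tends to zero with $D$, uniformly in $N$. Fano's inequality gives $R(0^+)\ge h(\mu,\mathcal P)$, and we refine $\mathcal P$.

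Let $X_N=(x_1,\dots,x_N)$. Reproducing two blocks through independent channels shows that $\Phi_{X_N}(\beta)$ is subadditive in $N$. Therefore
$$\lim_N\frac{\Phi_{X_N}(\beta)}N=\inf_{D>0}\{R(D)+\beta D\}=h-\Psi(\beta).$$
By (3) and dominated convergence, $N^{-1}I(X_N;u_1,\dots,u_N)$ tends to $\int_\sigma^\infty r_b(\tau)\tau^{-3}d\tau$. Lemma 5 then gives
$$h-\Psi\Big(\frac1{8\sigma^2}\Big)\le\int_\sigma^\infty r_b(\tau)\tau^{-3}d\tau\le h-\Psi\Big(\frac1{2\sigma^2}\Big).$$
Since $R(0^+)=h$, we have $\Psi(\beta)\to0$ as $\beta\to\infty$. Letting $\sigma\to0$ shows that the whole integral equals $h$. The two bounds follow by subtraction.

(ii) The function $\Psi$ is non-negative, and $\Psi(\beta)=0$ exactly when $\beta\ge\kappa$. The assertion follows from (i) and the monotonicity of $r_b$. □

## E Proof of Theorem 4

*Proof.* From $z(\sin^2\phi)=\sin^22\phi$ we get, when $z^j(y)=x\in(0,1)$,
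$$|(z^j)'(y)|^{-1}=2^{-j}\sqrt{\frac{y(1-y)}{x(1-x)}}. \tag{12}$$
In particular, every inverse branch of $z^j$ is $2^{1-j}$-Lipschitz on $[1/4,3/4]$.

(i) The upper bound is Theorem 2 with $d=1$ and $s=2$. For the lower bound, choose $n$ with $\sigma/2<2^{-n}\le\sigma$. For $\phi\in[\pi/6,\pi/3]$, set
$$\psi_\pm(\sin^2\phi)=\tfrac12\pm\tfrac12\sin(2^{-n}\phi).$$
These are two inverse branches of $z^{n+1}$ which contract $[1/4,3/4]$ into itself. Independent fair choices between them define a random orbit with $x_t=\psi_\pm(x_{t+n+1})$ at the times $t=1+j(n+1)$.

Reveal all the choices except the one at time $t$. The two remaining orbits agree after $t$, and differ at time $t$ by a quantity between $c\sigma$ and $C\sigma$. Before $t$ they follow the same inverse branches, so their total distance is at most $C\sigma$. The Bayes error at time $t$ is thus at least $c\sigma^2$. There are at least $N/(n+1)$ such times, which proves (i).

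(ii) Let $\omega_t$ be the sign of $x_t-1/2$, so that $x_t=(1+\omega_t\sqrt{1-x_{t+1}})/2$. The conjugacy with the tent map gives the following facts under the arcsine law. The $\omega_t$ are independent and fair, $(\omega_i)_{i\le t}$ is independent of $x_{t+1}$, and $h=\log2$. Moreover, $\omega_t,\dots,\omega_N$ determine $x_t$ within $C2^{t-N}$.

With $U=(u_1,\dots,u_N)$, the chain rule applied backwards in time gives
$$I(X_N;U)=I(x_{N+1};U)+N\log2-\sum_{t=1}^NH(\omega_t\mid x_{t+1},u_1,\dots,u_t).$$
The first term is at most $I(x_{N+1};U\mid\omega_1,\dots,\omega_N)\le C/\sigma^2$. Divide by $N$, and use (3) and Theorem 3(i). We obtain
$$\int_0^\sigma r_b(\tau)\tau^{-3}d\tau=\inf_mH_m(\sigma),\qquad H_m(\sigma)=H(\omega_0\mid x_1,u_{-m},\dots,u_0). \tag{13}$$

Let $H_m(\sigma,v)$ be the same conditional entropy when $x_1=1-4\sigma^2v^2$, that is, when $x_0=1/2\pm\sigma v$. If $p$ denotes the arcsine density, then
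$$H_m(\sigma)=\sigma\int p(\tfrac12+\sigma v)\,H_m(\sigma,v)\,dv,\qquad p(\tfrac12)=\frac2\pi .$$
Keeping only $u_0$ gives $H_m(\sigma,v)\le\mathcal H(v)\le Ce^{-v^2/2}$. The region $|\sigma v|>1/4$ is therefore negligible, and dominated convergence applies on its complement.

Fix $v$. The signs $\omega_{-1},\omega_{-2},\dots$ define a backward orbit $(y_j)$ of $1/2$, and two backward orbits of $1/2\pm\sigma v$. Let $d_m$ be the Euclidean distance between the latter two over the times $-m,\dots,0$. Let $S_m$ be the sum of the terms $j\le m$ of $S$. By (12) and the Lipschitz bound which follows it,
$$\frac{d_m}{2\sigma}\to|v|\sqrt{S_m}\qquad\text{as }\sigma\to0,\text{ for every }m\le\infty .$$

Revealing these signs gives $H_m(\sigma,v)\ge\mathbb E\,\mathcal H(d_\infty/2\sigma)$ for all $m$. By Fatou's lemma,
$$\liminf_{\sigma\to0}\ \sigma^{-1}\inf_mH_m(\sigma)\ge\frac2\pi\int\mathbb E\,\mathcal H(v\sqrt S)\,dv=C_\star .$$

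Conversely, fix $m$. Since $y_j\ne1/2$ for $j\ge1$, the observations identify $\omega_{-1},\dots,\omega_{-m}$ with probability tending to one. By Fano's inequality, revealing them changes $H_m(\sigma,v)$ by $o(1)$. Hence $H_m(\sigma,v)\to\mathbb E\,\mathcal H(v\sqrt{S_m})$, and
$$\sigma^{-1}H_m(\sigma)\to\frac2\pi\,\mathbb E[S_m^{-1/2}]\int\mathcal H(v)\,dv .$$
Letting $m\to\infty$ shows that the integral in (13) is equivalent to $C_\star\sigma$.

Finally, for $a>1$, the monotonicity of $r_b$ gives
$$r_b(\sigma)\,\frac{1-a^{-2}}{2\sigma^2}\le C_\star(a-1)\sigma+o(\sigma)\le r_b(a\sigma)\,\frac{1-a^{-2}}{2\sigma^2}.$$
Letting $\sigma\to0$ and then $a\downarrow1$ yields $r_b(\sigma)\sim C_\star\sigma^3$. □
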